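# BOOTSTRAPPING REGRESSION MODELS WITH NEARLY AS MANY PARAMETERS AS OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consider a linear model with $n$ observations, $p$ parameters, and i.i.d. errors of mean 0 and finite variance. Resampling the residuals works when $p/n\to0$. Beyond that range, no method based on residuals alone works for all fixed designs and error laws. This paper constructs a bootstrap which also uses the responses, and which works almost up to $p=n$. The mean responses are assumed to be bounded or, more generally, to have a bounded exponential moment when weighted by one minus the leverage. The laws of all contrasts are then estimated consistently for every full-rank fixed design with $(n-p)/\sqrt n\to\infty$, and for every full-rank design with i.i.d. rows and $n-p\to\infty$. Under the exponential moment assumption, both growth conditions are necessary for any method, in the worst case over designs. For fixed designs, a stretched exponential moment is not enough.

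KEY WORDS AND PHRASES: *Regression, Bootstrap, Many parameters, Hat matrix, Deconvolution, Mallows metrics.*

## 1. INTRODUCTION

Bickel and Freedman (1983) proved that resampling least squares residuals reproduces the law of every contrast when $p/n\to0$, and showed how this breaks down when $p/n$ has a positive limit. The question here is how many parameters can be tolerated if the error law may be estimated in any way at all. The model is

$$Y=\mu+\varepsilon,\qquad \mu=X\beta, \tag{1.1}$$

where $X$ is an $n\times p$ matrix of rank $p$, with $1\le p<n$, and $\beta$ is unknown and nonrandom. Each of $p$, $X$ and $\beta$ may change with $n$. Write $m=n-p$. The assumption on the errors is that of Bickel and Freedman:

> The errors $\varepsilon_1,\dots,\varepsilon_n$ are i.i.d. Their law $F$ is unknown, does not depend on $n$, and has mean 0 and variance $\sigma^2\in(0,\infty)$. (1.2)

A design is *fixed* if $X$ is nonrandom. It is *sampled* if the rows $x_1,\dots,x_n$ are i.i.d., independent of $\varepsilon$, and of rank $p$ almost surely. The law of a row is unknown, may change with $n$, and need not have any moments. The growth condition is

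$$m/\sqrt n\to\infty\ \text{ for fixed designs};\qquad m\to\infty\ \text{ for sampled designs}. \tag{1.3}$$

Let $H=X(X^TX)^{-1}X^T$ and $\Gamma=I-H$. The weights $\Gamma_{jj}/m$ are nonnegative and add up to 1. The remaining assumption is that, for some unknown $a>0$,

$$M_n=\frac1m\sum_{j=1}^n\Gamma_{jj}\,e^{a|\mu_j|}\quad\text{is bounded in probability}. \tag{1.4}$$

For fixed designs, this just says that $M_n$ is bounded. Condition (1.4) holds for every design if $\max_j|\mu_j|$ is bounded. If $\limsup p/n<1$, it is enough that $n^{-1}\sum_je^{a|\mu_j|}$ be bounded in probability. No sparsity or smoothness is assumed.

Assume (1.1), (1.2) and (1.4). The table gives the condition on $n$ and $p$ which is necessary and sufficient for estimating the laws of all contrasts, under all designs of the stated kind.

| Data used | Designs | Condition | Sufficiency | Necessity |
|---|---|---|---|---|
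| $X$ and the residuals | fixed | $p/n\to0$ | Bickel and Freedman | Theorem 3.3 |
| $X$ and $Y$ | fixed | $(n-p)/\sqrt n\to\infty$ | Theorem 1.3 | Theorem 3.1 |
| $X$ and $Y$ | sampled | $n-p\to\infty$ | Theorem 1.3 | Theorem 3.2 |

In particular, with sampled designs the whole of $F$ can be estimated under the same growth condition as $\sigma^2$.

Earlier work has kept $p/n$ small, as in Mammen (1989, 1993), or has relied on a model for the design. El Karoui and Purdom (2018) take $p/n\to\alpha\in(0,1)$ and propose to deconvolve the leave-one-out residuals, using their limiting form under Gaussian or elliptical designs. Lopes (2014) bootstraps ridge contrasts when the design is nearly of low rank.

### Notation

The least squares estimate is $\hat\beta$, the residual vector is $\hat\varepsilon=\Gamma Y=\Gamma\varepsilon$, and $s^2=\|\hat\varepsilon\|^2/m$. Contrasts are always normalized so that $c^T(X^TX)^{-1}c=1$. Then $c^T(\hat\beta-\beta)=v^T\varepsilon$ for a unit vector $v$. Its law given $X$ is denoted by $\Psi_c(F)$.

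Let $d_{LP}$ be the Lévy-Prokhorov metric. The Mallows metric $d_2$ is the least root mean square distance between random variables with the given laws. Convergence in $d_2$ amounts to weak convergence together with convergence of second moments (Bickel and Freedman, 1981, Lemma 8.3). By Theorem 1.1(b) of Bickel and Freedman (1983), if $F$ and $F'$ have mean 0 and finite variance, then

$$d_2[\Psi_c(F),\Psi_c(F')]\le d_2(F,F'). \tag{1.5}$$

So the problem is to estimate $F$.

Let $\phi$ be the characteristic function of $F$. Let $G_n$ put mass $\Gamma_{jj}/m$ at $\mu_j$, for each $j$. Write $g_n$ for its characteristic function and $\tau_n^2$ for its second moment. For a function $f$ on the line, put $\|f\|_w^2=\int|f(t)|^2w(t)\,dt$, where $w$ is the standard normal density.

### The basic inequalities

The method is to correlate each residual with a function of the corresponding response. With $i=\sqrt{-1}$, define

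$$A_n(t)=\frac1m\sum_j\Gamma_{jj}e^{itY_j},\qquad B_n(t)=\frac im\sum_j\hat\varepsilon_je^{itY_j},\qquad C_n=A_n'-B_n. \tag{1.6}$$

Given $X$, these have means $g_n\phi$, $g_n\phi'$ and $g_n'\phi$. Thus the two factors in $g_n\phi$ can be differentiated separately.

For duplicate measurements, this device goes back to Kotlarski (1967); see also Li and Vuong (1998). For general designs, Kline, Saggio and Sølvsten (2020) use $Y_j\hat\varepsilon_j/\Gamma_{jj}$ as an unbiased estimate of the error variance, and their basic consistency result likewise assumes bounded means. The statistics (1.6) combine these two ideas.

**Theorem 1.1.** *Assume (1.1) and (1.2). Let $e(t)$ be the vector with components $e_j=\exp(it\mu_j)$. Conditionally on $X$, for every real $t$:*

(a) $E|A_n(t)-g_n(t)\phi(t)|^2\le1/m$.

(b) $E|A_n'(t)-(g_n\phi)'(t)|^2\le(\tau_n^2+\sigma^2)/m$.

(c) $E|B_n(t)-g_n(t)\phi'(t)|^2\le2\sigma^2\{\|\Gamma e(t)\|^2+4m\}/m^2$.

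*Proof.* Claims (a) and (b). Both statistics are sums of independent terms, with the indicated means. Their variances are at most $m^{-2}\sum\Gamma_{jj}^2$ and $m^{-2}\sum\Gamma_{jj}^2(\mu_j^2+\sigma^2)$. Now use $\Gamma_{jj}^2\le\Gamma_{jj}$.

Claim (c). Put $\xi_j=e^{it\varepsilon_j}-\phi(t)$, so that $E\xi_j=0$, $E|\xi_j|^2\le1$ and $|\xi_j|\le2$. Then

$$\sum_j\hat\varepsilon_je^{itY_j}=\phi(t)\,\varepsilon^T\Gamma e(t)+\sum_j\Gamma_{jj}e_j\xi_j\varepsilon_j+\sum_{j<l}\Gamma_{jl}(e_j\xi_j\varepsilon_l+e_l\xi_l\varepsilon_j).$$

The first term has mean 0 and variance at most $\sigma^2\|\Gamma e(t)\|^2$. Since $E\xi_j\varepsilon_j=-i\phi'(t)$, the second has mean $-img_n(t)\phi'(t)$. The third has mean 0.

The summands in the last two terms are pairwise uncorrelated. Those in the second have variances at most $4\sigma^2\Gamma_{jj}^2$, and those in the third at most $4\sigma^2\Gamma_{jl}^2$. As $\sum_{j,l}\Gamma_{jl}^2=m$, these two terms together have variance at most $4\sigma^2m$. The claim follows. ∎

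Always, $\|\Gamma e(t)\|^2\le n$, and this accounts for the $\sqrt n$ in (1.3). For sampled designs, $n$ can be replaced on average by $m$. This comes from the next result: a function of the regressors leaves, in expectation, no larger a residual sum of squares than independent noise of the same magnitude would.

**Theorem 1.2.** *Let the rows $x_1,\dots,x_n$ of $X$ be i.i.d., with any law on $R^p$. Let $\Gamma$ be the projection onto the orthogonal complement of the column space. Let $h$ be a bounded measurable complex function on $R^p$, and let $\mathbf h$ have components $h(x_j)$. Then*

$$E\|\Gamma\mathbf h\|^2\le E\sum_j\Gamma_{jj}|h(x_j)|^2 .$$

*In particular, $E\|\Gamma e(t)\|^2\le m$ for a sampled design.*

*Proof.* Since $\|\Gamma\mathbf h\|^2=\sum_{j,l}\Gamma_{jl}h(x_j)\overline{h(x_l)}$, it is enough by symmetry to show that

$$E\{\Gamma_{12}\,h(x_1)\overline{h(x_2)}\}\le0. \tag{1.7}$$

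For $\lambda>0$, let $\Gamma^\lambda=I-X(X^TX+\lambda I)^{-1}X^T$. Its entries are bounded by 1, and converge to those of $\Gamma$ as $\lambda\downarrow0$. So it suffices to prove (1.7) for $\Gamma^\lambda$.

Condition on $x_3,\dots,x_n$, and put $W=\lambda I+\sum_{j\ge3}x_jx_j^T$. Let $U$ consist of the first two rows of $X$. The upper left $2\times2$ block of $\Gamma^\lambda$ is

$$I-U(W+U^TU)^{-1}U^T=(I+UW^{-1}U^T)^{-1}.$$

Define

$$q(x)=(1+x^TW^{-1}x)^{-1/2},\qquad z(x)=q(x)W^{-1/2}x,\qquad \rho=z(x_1)^Tz(x_2).$$

Then $\|z(x)\|<1$. Inverting the $2\times2$ matrix gives

$$\Gamma^\lambda_{12}=-q(x_1)q(x_2)\frac{\rho}{1-\rho^2}=-q(x_1)q(x_2)\sum_{r\ \mathrm{odd}}\rho^r .$$

The terms all have the same sign, so their absolute values add up to $|\Gamma^\lambda_{12}|\le1$. The series may therefore be integrated term by term. Now $\rho^r$ is the inner product of the tensor powers $z(x_1)^{\otimes r}$ and $z(x_2)^{\otimes r}$, and $x_1,x_2$ are conditionally i.i.d. Hence

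$$E\{\Gamma^\lambda_{12}h(x_1)\overline{h(x_2)}\mid W\}=-\sum_{r\ \mathrm{odd}}\big\|E\{h(x_1)q(x_1)z(x_1)^{\otimes r}\mid W\}\big\|^2\le0 .$$

For the last assertion, take $h(x)=\exp(itx^T\beta)$. ∎

### The bootstrap

The ratio $B_n/A_n$ estimates $\phi'/\phi$. That is not enough, because (1.2) allows $\phi$ to vanish on whole intervals. The way around is to recover $G_n$ first, since under (1.4) its characteristic function is determined by the values near 0. Analyticity is used in a similar way, for repeated measurements, by Evdokimov and White (2012) and by Capitao-Miniconi, Gassiat and Lehéricy (2024).

Let $V_n=m^{-1}\sum_j\Gamma_{jj}Y_j^2$.

*Step 1.* Among laws with second moment at most $V_n$, choose one whose characteristic function $\gamma$ minimizes $\|A_n\gamma'-C_n\gamma\|_w$. Call this function $\hat g_n$.

*Step 2.* Among laws with mean 0 and variance at most $s^2$, choose one whose characteristic function $\psi$ minimizes $\|A_n-\hat g_n\psi\|_w$. Call this law $\tilde F_n$.

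*Step 3.* Draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ independently from $\tilde F_n$. Put $Y^*=X\hat\beta+\varepsilon^*$, and compute $\hat\beta^*$ and $s^*$ from $(X,Y^*)$.

Steps 1 and 2 are least squares problems in the unknown law, with linear constraints. They are therefore convex. They involve no bandwidth, and no knowledge of $a$ or $M_n$.

It is enough to come within $1/n$ of each infimum. To make a measurable choice, enumerate the laws with finitely many rational atoms and rational masses, and take the first feasible one that does so. Below, a ratio with denominator 0 is taken to be 0.

**Theorem 1.3.** *Assume (1.1)–(1.4), the design being fixed or sampled. Take sampling laws given $X$, and bootstrap laws given $(X,Y)$. In probability:*

(a) $d_2(\tilde F_n,F)\to0$.

(b) *The $d_2$-distance between the laws of $c^T(\hat\beta^*-\hat\beta)$ and $c^T(\hat\beta-\beta)$ tends to 0, uniformly in $c$.*

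(c) *The $d_{LP}$-distance between the laws of $T_c^*=c^T(\hat\beta^*-\hat\beta)/s^*$ and $T_c=c^T(\hat\beta-\beta)/s$ tends to 0, uniformly in $c$.*

(d) *If $F$ is continuous, $0<\alpha<1$, and $q_c^*$ is the $\alpha$-quantile of $T_c^*$, then $\sup_c|P\{T_c\le q_c^*\mid X\}-\alpha|\to0$.*

The proof uses three lemmas, which are in the appendix.

*Proof.* Claim (a). By (1.4), $\tau_n^2$ is bounded in probability. Integrate the bounds of Theorem 1.1 against $w$. Use $\|\Gamma e(t)\|^2\le n$ in the fixed case, and Theorem 1.2 in the sampled case. By (1.3),

$$\|A_n-g_n\phi\|_w+\|B_n-g_n\phi'\|_w+\|C_n-g_n'\phi\|_w\to0\quad\text{in probability}. \tag{1.8}$$

Next, $m^{-1}\sum\Gamma_{jj}\mu_j\varepsilon_j$ has conditional mean 0 and variance at most $\sigma^2\tau_n^2/m$. So Lemma A.1 gives $V_n-\tau_n^2\to\sigma^2$ and $s\to\sigma$, in probability. Thus $V_n$ is bounded in probability, and $G_n$ is feasible in Step 1 with probability tending to 1.

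For every feasible $\gamma$, $|\gamma'|\le V_n^{1/2}$. Hence the criterion of Step 1 differs from $\|\phi\,(g_n\gamma'-g_n'\gamma)\|_w$ by at most

$$V_n^{1/2}\|A_n-g_n\phi\|_w+\|C_n-g_n'\phi\|_w ,$$

which tends to 0 in probability. Since $g_n\gamma'-g_n'\gamma$ vanishes when $\gamma=g_n$, it follows that $\|\phi\,(g_n\hat g_n'-g_n'\hat g_n)\|_w\to0$ in probability. By Lemma A.2(a),

$$\|\hat g_n-g_n\|_w\to0\quad\text{in probability}. \tag{1.9}$$

By (1.8) and (1.9), the criterion of Step 2 differs from $\|g_n(\phi-\psi)\|_w$ by an amount which tends to 0 in probability, uniformly in $\psi$. The choice $\psi(t)=\phi(st/\sigma)$ is feasible, and makes this norm tend to 0. So the same is true for the characteristic function of $\tilde F_n$. The variance of $\tilde F_n$ is at most $s^2$, and Lemma A.2(b) completes the argument.

Claim (b) follows from (a) and (1.5).

Claim (c). Given the data, take i.i.d. pairs $(\varepsilon_j^*,\varepsilon_j')$, each an optimal coupling of $\tilde F_n$ and $F$. Let $s'=\|\Gamma\varepsilon'\|/\sqrt m$, and write $E^*$ for conditional expectation. The differences $\varepsilon_j^*-\varepsilon_j'$ have mean 0. So for every unit vector $v$,

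$$E^*\{v^T(\varepsilon^*-\varepsilon')\}^2=d_2(\tilde F_n,F)^2,$$

$$E^*(s^*-s')^2\le m^{-1}E^*\|\Gamma(\varepsilon^*-\varepsilon')\|^2=d_2(\tilde F_n,F)^2 .$$

By Lemma A.1, both $s$ and $s'$ converge to $\sigma$. Let $D_c$ be the law of $c^T(\hat\beta-\beta)/\sigma$, which has mean 0 and variance 1. It follows that the laws of $T_c$ and $T_c^*$ both approach $D_c$ in $d_{LP}$, uniformly in $c$.

Claim (d). By Lemma A.3, the distribution functions $D_c$ are uniformly equicontinuous. So the two approximations just obtained hold in the sup norm as well. Fix a small $\eta>0$. With probability tending to 1, $|D_c(q_c^*)-\alpha|\le\eta$ for all $c$. On this event, $q_c^*$ lies between two points, depending only on $X$ and $c$, at which $D_c$ equals $\alpha-2\eta$ and $\alpha+2\eta$. Therefore the supremum in (d) is at most $2\eta+o_P(1)$. ∎

The exponential moment can be moved from the means to the errors. Let $\check F_n$ minimize $\|A_n\psi'-B_n\psi\|_w$, to within $1/n$, over the laws allowed in Step 2.

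**Theorem 1.4.** *Assume (1.1)–(1.3). In place of (1.4), suppose that $\tau_n^2$ is bounded in probability, and that $\int e^{a|x|}dF<\infty$ for some $a>0$. Then the conclusions of Theorem 1.3 hold with $\check F_n$ in place of $\tilde F_n$.*

*Proof.* Relation (1.8) still holds. So the criterion differs from $\|g_n(\phi\psi'-\phi'\psi)\|_w$ by $o_P(1)$, uniformly over feasible $\psi$. This norm tends to 0 for $\psi(t)=\phi(st/\sigma)$, and hence for the characteristic function $\check\psi_n$ of $\check F_n$. Apply Lemma A.2(a) to the triple $(F,\check F_n,G_n)$, to get $\|\check\psi_n-\phi\|_w\to0$ in probability. Lemma A.2(b), with the first law concentrated at 0, gives $d_2(\check F_n,F)\to0$ in probability. The other claims follow as before. ∎

*Notes*

1. If $\limsup p/n<1$, the condition on the means in Theorem 1.4 holds whenever $\|X\beta\|^2/n$ is bounded. With that proviso, the theorem covers the situations in which Bickel and Freedman (1983, Theorems 3.1 and 3.2) prove that the residual bootstrap fails.
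2. The sequence of models is arbitrary. So in the fixed case, the convergence in Theorem 1.3 is uniform over all designs and all $\beta$ with $M_n$ below a given bound.
3. No rate is claimed for $d_2(\tilde F_n,F)$, and the full $p$-dimensional law of $\hat\beta$ is not considered.

## 2. EXAMPLES

*Example 2.1.* Take the one-way layout with two observations in each group, so $n=2p$. This is Example 2.2 of Bickel and Freedman (1983). The residuals are half-differences of errors, and cannot distinguish $F$ from its mirror image. If $j'$ is the partner of $j$, then

$$A_n(t)=\frac1n\sum_je^{itY_j},\qquad C_n(t)=\frac in\sum_jY_{j'}e^{itY_j}.$$

These are the usual statistics for duplicate measurements. Theorem 1.3 applies if, for instance, the group means are bounded.

A general design has no duplicates. However, when $\Gamma_{jj}>0$, the coefficient $\Gamma_{jj}Y_j-\hat\varepsilon_j$ in $C_n$ is $\Gamma_{jj}$ times the least squares prediction of $Y_j$ from the other observations. That prediction plays the part of the partner. The predictions may be very noisy and strongly dependent, and Theorems 1.1 and 1.2 control their combined effect.

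*Example 2.2.* Let the rows be $N(0,\Sigma)$, with $\Sigma$ nonsingular and unknown, and suppose $\beta^T\Sigma\beta$ is bounded. The means are unbounded, but (1.4) holds. To see this, choose $p-1$ linearly independent vectors $b$ with $b^T\Sigma\beta=0$. The vectors $Xb$ are independent of $\mu$. Let $P$ project onto their orthogonal complement. Then $\Gamma_{jj}\le P_{jj}$ and trace $P=m+1$, so

$$EM_n\le2Ee^{a|\mu_1|}. \tag{2.1}$$

Thus Theorem 1.3 applies with, say, $p=n-\lceil\log\log n\rceil$. In this case $E\Gamma_{11}=m/n\to0$, so the error in a fitted value has law close to $F$. The normal approximation is then wrong unless $F$ is normal.

*Example 2.3.* Observe a polynomial of degree less than $p$, with additive errors, at $n$ points drawn independently from a density on $[0,1]$. The polynomial may change with $n$, subject to a fixed bound on its sup norm over $[0,1]$. The design has full rank almost surely, although it may be extremely ill-conditioned. Theorem 1.3 applies as soon as $n-p\to\infty$.

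## 3. THE FAILURE OF ALL METHODS

A *procedure* is a sequence of rules, possibly randomized, which compute from the data an estimate of $\Psi_c(F)$ for each $c$. Call it *consistent* along a sequence of models if, for every sequence of contrasts, its error in $d_{LP}$ tends to 0 in probability. This is weaker than the conclusion of Theorem 1.3(b). In this section, the sequence $p=p_n$ is given.

**Theorem 3.1.** *Suppose $m/\sqrt n$ does not tend to infinity. Then there is a sequence of fixed designs for which no procedure is consistent for all $F$ and $\beta$ satisfying (1.2) and (1.4). This remains so if $F$ is known to be one of two laws, each with an exponential moment.*

**Theorem 3.2.** *Suppose $m$ does not tend to infinity. Then no procedure is consistent for all sampled designs satisfying (1.4), even if the rows and the errors are normal.*

**Theorem 3.3.** *Suppose $p/n$ does not tend to 0. Then there is a sequence of one-way layouts with the following properties.*

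(a) *No procedure which depends on $Y$ only through the residuals is consistent for all $F$ satisfying (1.2), even when $\beta=0$.*

(b) *Let $0<b<1$, and weaken (1.4) by putting $\exp(|\mu_j|^b)$ in place of $\exp(a|\mu_j|)$. Then no procedure is consistent for all the $F$ and $\beta$ allowed, even if $\int\exp(|x|^b)\,dF<\infty$.*

*Notes*

1. Estimates of $F$ which are unchanged when a vector in the column space is added to $Y$ are exactly the functions of the residuals. So part (a) shows that this natural invariance must be given up, in order to get past $p/n\to0$ for all designs and all $F$.
2. Part (b) shows that, for fixed designs, neither Theorem 1.3 nor Theorem 1.4 holds with a stretched exponential moment.
3. The means used for Theorem 3.1 satisfy (1.4), but are not uniformly bounded. Sharpness of $\sqrt n$ within the class of bounded means is not asserted.

Two lemmas are needed. The first is Le Cam's two-point method. The *affinity* of two laws is $\int\sqrt{dP_0\,dP_1}$.

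**Lemma 3.1.** *Fix error laws $F_0,F_1$ and $\delta>0$. For infinitely many $n$, suppose there are priors $\pi_0,\pi_1$ on the remaining parameters such that:*

(i) *the marginal laws $P_0,P_1$ of the data have affinity at least $\delta$;*

(ii) *for some contrast, $d_{LP}[\Psi_c(F_0),\Psi_c(F_1)]\ge\delta$;*

(iii) *the prior means of $EM_n$ are bounded.*

*Then every procedure is inconsistent along some sequence of models with $F\in\{F_0,F_1\}$ and $EM_n$ bounded. The same holds for the weakened form of $M_n$ in Theorem 3.3(b).*

*Proof.* By the Cauchy-Schwarz inequality, $\int\min(dP_0,dP_1)\ge\delta^2/2$. No estimate is at distance less than $\delta/2$ from both laws in (ii). So there is a $\theta\in\{0,1\}$ such that, for infinitely many $n$, an error of at least $\delta/2$ has $P_\theta$-probability at least $\delta^2/4$.

By Markov's inequality, $EM_n$ is below a fixed bound except on a set of prior mass $\delta^2/8$. Outside that set, there is a parameter value at which the probability of such an error is at least $\delta^2/8$. Use this value, and take $\beta=0$ for all other $n$. ∎

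The second lemma supplies laws which differ only in the third cumulant. It is proved in the appendix.

**Lemma 3.2.** *There is a constant $R$ such that, for all $|\theta|\le1$,*

$$\ell_\theta(t)=\frac{\exp(-t^2-i\theta t^3)}{1+R^2t^2}$$

*is the characteristic function of a law $L_\theta$ with mean 0 and density at most $e^{-|x|/R}/R$.*

*Proof of Theorem 3.1.* Pass to a subsequence on which $m/\sqrt n$ is bounded. Let $k=\lfloor(n-1)/m\rfloor$. Then $k\to\infty$ and $m/k$ is bounded.

Divide the first $mk$ indices into $m$ blocks of size $k$. Let the column space of $X$ consist of the vectors which sum to 0 over each block; its dimension is $p$. Then $\Gamma_{jj}=1/k$ inside the blocks, and $\Gamma_{jj}=0$ outside. The index $n$ is outside, so the error in the $n$th fitted value is $\varepsilon_n$. This is a contrast with law $F$.

For $0\le\theta\le1$, let $F_\theta=L_\theta*N(0,1)$. Since $F_0\ne F_1$, condition (ii) of Lemma 3.1 holds.

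Define the prior $\pi_\theta$ as follows. Outside the blocks, the $\mu_j$ are independent with law $L_{-\theta}$. The corresponding $Y_j$ then have a law which is free of $\theta$. Independently for each block, draw $u$ from the density $\rho(u)=2\sin^2\pi u$ on $[0,1]$. Given $u$, draw $\zeta_1,\dots,\zeta_k$ independently from $L_{-\theta}*N(0,2u)$, and set $\mu_j=\zeta_j-\bar\zeta$. By convexity, $Ee^{a|\mu_j|}\le Ee^{2a|\zeta_1|}$. So (iii) holds when $a<1/(2R)$.

It remains to check (i). Consider one block. For $t\in R^k$, let $\bar t$ be the average of the coordinates, and put $t_j^\circ=t_j-\bar t$ and $\omega=\sqrt k\,\bar t$. Then

$$\sum_jt_j^3-\sum_j(t_j^\circ)^3=k^{-1/2}(3\omega\|t^\circ\|^2+\omega^3).$$

So, given $u$, the responses in the block have characteristic function

$$\chi_{\theta,u}(t)=\chi_{0,0}(t)\exp\{-u\|t^\circ\|^2-i\theta k^{-1/2}(3\omega\|t^\circ\|^2+\omega^3)\}.$$

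Let $\chi_\theta=\int\chi_{\theta,u}\,\rho(u)\,du$. The point of randomizing $u$ is that $\|t^\circ\|^2\chi_{\theta,u}=-\partial_u\chi_{\theta,u}$. Since $\rho$ vanishes at 0 and 1, integration by parts gives

$$\partial_\theta\chi_\theta(t)=-ik^{-1/2}\int_0^1\{3\omega\rho'(u)+\omega^3\rho(u)\}\chi_{\theta,u}(t)\,du. \tag{3.1}$$

Each error has a standard normal component. Let $Z$ be $k^{-1/2}$ times the sum of these components over the block. Then $t^TY$ is $\omega Z$ plus a remainder, and $Z$ is independent of the remainder and $u$ jointly. Also,

$$E\{Ze^{i\omega Z}\}=i\omega e^{-\omega^2/2},\qquad E\{(Z^3-3Z)e^{i\omega Z}\}=-i\omega^3e^{-\omega^2/2}.$$

Thus (3.1) says that $\partial_\theta\chi_\theta(t)=E_\theta\{Se^{it^TY}\}$, where

$$S=k^{-1/2}\{Z^3-3Z-3Z\rho'(u)/\rho(u)\}.$$

Since $\int\rho'^2/\rho=4\pi^2$, we have $ES^2=J/k$, with $J=6+36\pi^2$.

Let $f_\theta$ be the density of the responses in the block. It is positive, and by Fourier inversion it is smooth in $\theta$, with

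$$\partial_\theta f_\theta(y)=f_\theta(y)\,E_\theta\{S\mid Y=y\}.$$

So the Fisher information for $\theta$ is at most $J/k$. Consequently

$$\int(\sqrt{f_1}-\sqrt{f_0})^2\le\int_0^1\!\!\int(\partial_\theta\sqrt{f_\theta})^2\,dy\,d\theta\le\frac J{4k}.$$

The affinity for one block is therefore at least $1-J/(8k)$. The blocks are independent, so for large $n$ the affinity for all the data is at least $\{1-J/(8k)\}^m$. This is bounded away from 0, because $m/k$ is bounded. Lemma 3.1 applies. ∎

*Proof of Theorem 3.2.* Pass to a subsequence on which $m$ is constant. As in Verzelen and Gassiat (2018), the prior will involve the covariance of the rows. Take

$$X=[\,Z,\ \zeta+Z\gamma\,],$$

where the $n\times(p-1)$ matrix $Z$ and the $n$-vector $\zeta$ have independent standard normal entries, and $\gamma\in R^{p-1}$ is a parameter.

For $\theta=0$, let $\beta=0$ and $F_0=N(0,2)$. For $\theta=1$, let $\beta=(-\gamma^T,1)^T$, so $\mu=\zeta$, and let $F_1=N(0,1)$. In both cases, give $\gamma$ the prior $N(0,K^2I)$. Every contrast has law $F_\theta$, so (ii) holds. Condition (iii) follows from (2.1).

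Condition on $Z$, and express $\zeta+Z\gamma$ and $Y$ in an orthonormal eigenbasis of $ZZ^T$. This gives $n$ independent centered normal pairs. The pair for eigenvalue $\lambda$ has variances $1+K^2\lambda$ and 2, and covariance $\theta$.

Exactly $m+1$ eigenvalues vanish, and each of these contributes the same positive constant factor to the affinity. Each of the other factors tends to 1 as $K\to\infty$. By bounded convergence, $K=K_n$ can be chosen so that the affinity, averaged over $Z$, stays away from 0. This proves (i). ∎

*Proof of Theorem 3.3.* Pass to a subsequence on which $n/p\le T$, an integer. Use $p$ nonempty groups, each of size at most $T$. Fix $b<1$.

The first step is a classical construction of Ingham (1934). Choose $b<b'<1$, and let $a_l=a_1l^{-1/b'}$, with $\sum_{l\ge1}a_l=1/2$. Let $f$ be the probability density proportional to

$$\prod_{l\ge1}\Big(\frac{\sin a_lx}{a_lx}\Big)^2 .$$

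At least $\lfloor(a_1|x|/e)^{b'}\rfloor$ of the factors are at most $e^{-2}$, so $\int\exp(|x|^b)f(x)\,dx<\infty$. The product is the characteristic function of a sum of independent uniform variables, and that sum lies in $[-1,1]$. By Fourier inversion, the characteristic function $\kappa$ of $f$ vanishes outside $(-1,1)$.

The second step is a shift of phase, familiar from the study of higher-order autocorrelations; see Jaming and Kolountzakis (2003). Let $N=T+1$. For $\theta=0,1$, let $F_\theta$ have density $f(x)\{1+\cos(Nx+\theta\pi/T)\}$. Its characteristic function is

$$\phi_\theta(t)=\kappa(t)+\tfrac12e^{i\theta\pi/T}\kappa(t+N)+\tfrac12e^{-i\theta\pi/T}\kappa(t-N).$$

This agrees with $\kappa$ near 0. So $F_\theta$ is a probability law with mean 0, and its density is at most $2f$.

Under both priors, draw the group means independently from $f$. The weakened form of (iii) holds. The responses in a group of size $k\le T$ have characteristic function

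$$\kappa(t_1+\dots+t_k)\prod_{j=1}^k\phi_\theta(t_j). \tag{3.2}$$

This vanishes unless $|\sum t_j|<1$ and $|t_j-\nu_jN|<1$ for some $\nu_j\in\{-1,0,1\}$. In that case $N|\sum\nu_j|<T+1$, so $\sum\nu_j=0$. But $\theta$ enters (3.2) only through the factor $\exp(-i\theta\pi\sum\nu_j/T)$. Hence $P_0=P_1$.

The normalized error in a group mean has characteristic function $\phi_\theta(t/\sqrt k)^k$. At $t=N\sqrt k$, this equals $2^{-k}e^{-ik\theta\pi/T}$, which differs for $\theta=0$ and $\theta=1$. There are only finitely many possible $k$, so (ii) holds. Lemma 3.1 proves (b).

Since $P_0=P_1$, the residuals have the same law under $F_0$ and $F_1$. That law does not depend on $\beta$. So the lemma also applies with $\beta=0$ and the residuals as data, proving (a). ∎

## APPENDIX

**Lemma A.1.** *Assume (1.2). As $m\to\infty$, both $m^{-1}\sum_j\Gamma_{jj}\varepsilon_j^2$ and $s^2=m^{-1}\varepsilon^T\Gamma\varepsilon$ converge to $\sigma^2$ in $L_1$, uniformly over $n$ and over orthogonal projections $\Gamma$ of rank $m$.*

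*Proof.* Truncate at $|\varepsilon_j|\le K$. This gives

$$E\Big|\frac1m\sum_j\Gamma_{jj}\varepsilon_j^2-\sigma^2\Big|\le\frac{K^2}{\sqrt m}+2E\{\varepsilon_1^2;\,|\varepsilon_1|>K\}.$$

Let $m\to\infty$, and then $K\to\infty$. The off-diagonal part of $s^2$ has mean 0 and variance $2\sigma^4m^{-2}\sum_{j\ne l}\Gamma_{jl}^2\le2\sigma^4/m$. ∎

**Lemma A.2.** *Let $(G_n,K_n,L_n)$ be any triples of laws, with characteristic functions $(g_n,\gamma_n,\psi_n)$. Suppose that $\int e^{a|x|}dG_n$ is bounded for some $a>0$, and that $\int x^2dK_n$ and $\int x^2dL_n$ are bounded.*

(a) *If $\|\psi_n(g_n\gamma_n'-g_n'\gamma_n)\|_w\to0$, then $\|\gamma_n-g_n\|_w\to0$.*

(b) *If $\|g_n(\psi_n-\phi)\|_w\to0$ and $(\int x^2dL_n-\sigma^2)^+\to0$, then $d_2(L_n,F)\to0$.*

*For random laws, both statements hold with boundedness and convergence in probability.*

*Proof.* The three sequences are tight. Arguing along subsequences, suppose they converge weakly to $G,K,L$, with characteristic functions $g,\gamma,\psi$. Because the second moments are bounded, the characteristic functions and their first derivatives converge pointwise and boundedly. By Fatou's lemma, $G$ has an exponential moment.

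Claim (a). In the limit, the continuous function $\psi(g\gamma'-g'\gamma)$ vanishes identically. Near 0, neither $\psi$ nor $g$ vanishes, so $(\gamma/g)'=0$ there. Thus $\gamma=g$ near 0. In particular, $\gamma$ is infinitely differentiable at 0, and $K$ has the same moments as $G$. A law with an exponential moment is determined by its moments, so $K=G$. Bounded convergence gives the claim.

Claim (b). In the limit, $g(\psi-\phi)=0$. The function $g$ is analytic in a strip about the real axis, and $g(0)=1$, so its real zeros are isolated. By continuity, $\psi=\phi$. Thus $L_n\to F$ weakly. The second moments converge, by the hypothesis and Fatou's lemma.

The sequences were arbitrary. So, given bounds on the three moments and given $\eta>0$, there is a $\delta>0$ with this property: if the quantities assumed to tend to 0 are below $\delta$, then the quantity in the conclusion is below $\eta$. The assertion for random laws follows. ∎

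**Lemma A.3.** *Assume (1.2), with $F$ continuous. Then the distribution functions of $v^T\varepsilon$, over all $n$ and all unit vectors $v$, are uniformly equicontinuous.*

*Proof.* Fix $\eta>0$. By Lindeberg's theorem, there is a $\delta>0$ such that the distribution function is uniformly within $\eta$ of that of $N(0,\sigma^2)$ whenever $\max_j|v_j|\le\delta$. In that case, an interval of length $h$ has probability at most $2\eta+h/\sigma$.

If instead some $|v_j|>\delta$, condition on the other errors. The interval then has probability at most $\sup_xF[x,x+h/\delta]$, which tends to 0 with $h$. ∎

*Proof of Lemma 3.2.* Let

$$k_\theta(x)=\frac1{2\pi}\int\exp(-t^2-i\theta t^3-itx)\,dt .$$

This function is real and has integral 1. For real $t$ and $y$,

$$|\exp\{-(t+iy)^2-i\theta(t+iy)^3\}|=\exp\{-t^2+y^2+\theta(3t^2y-y^3)\}.$$

When $|\theta|\le1$ and $|y|\le1/4$, the right side is at most $2e^{-t^2/4}$. Moving the line of integration to $y=\pm1/4$ gives $|k_\theta(x)|\le Ce^{-|x|/4}$, for an absolute constant $C$.

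Let $\lambda(x)=e^{-|x|/R}/(2R)$. The convolution $k_\theta*\lambda$ has Fourier transform $\ell_\theta$, and

$$\Big|\frac{(k_\theta*\lambda)(x)}{\lambda(x)}-1\Big|\le C\int e^{-|y|/4}\big(e^{|y|/R}-1\big)\,dy .$$

For large $R$, the right side is at most 1. Then $0\le k_\theta*\lambda\le2\lambda$, so the convolution is a probability density with the required bound. Its mean is 0 because $\ell_\theta'(0)=0$. ∎
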